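\documentclass[runningheads]{llncs}
\usepackage{amsmath,amssymb,booktabs}
\usepackage{hyperref}

\begin{document}
\title{Sharp Moments of Rademacher Random Embeddings from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sharp Moments of Rademacher Embeddings}
\institute{}
\maketitle

\begin{abstract}
This paper gives a short proof of a theorem of Skorski and Temperoni: the distortion of a Rademacher random projection has moments that are Schur-concave in the squared input coordinates, and these moments obey a sharp binomial bound.

The proof conditions on whether two signs agree. This exhibits the moment generating function as the even part of a power series with non-negative coefficients, in a parameter that grows as two coordinates are equalized. All moments and all embedding dimensions are covered at once, with no recurrence or case analysis. As a corollary, we determine every case of equality.
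\end{abstract}

\section{Introduction}

\subsection{Background and Related Work}

Johnson and Lindenstrauss~\cite{JL} showed that a \emph{random linear map} into a space of low dimension nearly preserves the length of a given vector. Achlioptas~\cite{Ach} proved that independent uniform signs $r_{k,i}\in\{-1,+1\}$ are enough for this purpose, so that one can use the $m\times n$ matrix
\begin{align}\label{eq:matrix}
\Phi_{k,i}=\frac{r_{k,i}}{\sqrt m}.
\end{align}
Its error on a non-zero input $x\in\mathbb{R}^n$ is the \emph{distortion}
\begin{align}\label{eq:distortion}
E(x)\triangleq\frac{\|\Phi x\|^2}{\|x\|^2}-1.
\end{align}
Skorski and Temperoni~\cite{ST} described how the error depends on the input. Spreading out the mass of $x$ can only increase the moments of $E(x)$, so flat vectors are the worst inputs of a given sparsity. Their proof develops closure rules for Schur-concave functions and uses them to reduce the claim to two auxiliary families of polynomials, which are then treated by a joint induction. The conference paper~\cite{STconf} also names this algebraic framework as its key tool, and we know of no other proof.

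For a \emph{linear} form $S=\sum_i x_ir_i$ in independent signs, comparisons of this kind go back to Efron~\cite{Efron} and Eaton~\cite{Eaton}. They also underlie the analysis in~\cite{Ach}, and have been refined recently~\cite{Jak,CS,GQ}. Eaton's theorem, as recalled in~\cite[Proposition~1.1]{Jak}, covers $\mathbf{E}f(S)$ for even $f$ with $f''$ convex. Centering destroys this hypothesis: the third moment of the distortion calls for $f(y)=(y^2-1)^3$, and $f^{(4)}(0)=-72$. This leads to the question answered here:
\begin{center}
\fbox{\parbox{0.9\textwidth}{Is there a direct reason why spreading out the input increases the \emph{centered} moments of $\|\Phi x\|^2$?}}
\end{center}

\subsection{Our Contribution}

We obtain the following:
\begin{description}
\item[(a)] \textbf{a merging identity}, which expresses the generating function of the distortion through the same function at inputs with two coordinates merged.
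\item[(b)] \textbf{a short proof of the full theorem} of~\cite{ST}, read off from this identity. The only result we quote is the textbook description of majorization by transfers.
\item[(c)] \textbf{all cases of equality} in the binomial bound.
\end{description}

\subsection{Organization}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:results} states the results and compares the two arguments, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{sec:proofs}.

\section{Preliminaries}\label{sec:prelim}

We write $\|x\|$ for the Euclidean norm, $\|x\|_0$ for the size of the support, and $r_1,\ldots,r_n$ for independent uniform signs. A vector is \emph{flat} if its non-zero coordinates have the same absolute value. The \emph{weights} of $x$ are
\[
w=(x_1^2,\ldots,x_n^2).
\]

\emph{Majorization} $v\prec w$ of vectors in $[0,\infty)^n$ means that they have the same total and that, for each $k$, the $k$ largest entries of $v$ sum to no more than the $k$ largest entries of $w$. A function $f$ is \emph{Schur-concave} if $f(v)\geqslant f(w)$ whenever $v\prec w$.

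A \emph{Robin-Hood transfer} replaces two entries $w_i>w_j$ with $w_i-\delta$ and $w_j+\delta$, where $0<\delta\leqslant (w_i-w_j)/2$. It keeps their sum and increases their product by $\delta(w_i-w_j-\delta)>0$. By a lemma of Hardy, Littlewood and P\'olya~\cite[Lemma~2.B.1]{MOA}, if $v\prec w$ then finitely many transfers turn $w$ into a permutation of $v$.

\emph{Generating functions} $\mathbf{E}e^{\lambda X}=\sum_{q\geqslant 0}\lambda^q\,\mathbf{E}X^q/q!$ are used only for variables $X$ with finitely many values. They converge for all $\lambda$, and we may compare their coefficients.

\section{Results}\label{sec:results}

\subsection{Main Result}

The following is Theorem~1 of~\cite{ST}, with the normalization in part~(a) written out.

\begin{theorem}[Sharp Moment Bounds~\cite{ST}]\label{thm:main}
Let $\Phi$ and $E(x)$ be given by \eqref{eq:matrix} and \eqref{eq:distortion}. For every integer $q\geqslant1$ the following statements hold.
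\begin{description}
\item[(a)] There is a Schur-concave polynomial $P_q$ on $[0,\infty)^n$ such that
\begin{align}
\|x\|^{2q}\,\mathbf{E}E(x)^q=P_q(x_1^2,\ldots,x_n^2)\qquad\text{for all }x\neq0.
\end{align}
As majorization fixes $\|x\|$, the moment $\mathbf{E}E(x)^q$ is also Schur-concave in $(x_i^2)$.
\item[(b)] Let $K=\|x\|_0$, let $B_1,\ldots,B_m\sim\mathsf{Binom}(K,\frac12)$ be independent, and put
\begin{align}
E_*\triangleq\frac1m\sum_{k=1}^m(Z_k^2-1),\qquad Z_k\triangleq\frac{B_k-K/2}{\sqrt{K/4}}.
\end{align}
Then $\mathbf{E}E(x)^q\leqslant\mathbf{E}E_*^q$, with equality when $x$ is flat.
\end{description}
\end{theorem}

Here is the idea. A transfer between $w_1$ and $w_2$ keeps $s=w_1+w_2$ and increases $t=2\sqrt{w_1w_2}$. It is therefore enough to see that each moment, for fixed $s,w_3,\ldots,w_n$, is a polynomial in $t$ with non-negative coefficients. Identity~\eqref{eq:merge} below makes this visible.

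Such a polynomial is either constant or strictly increasing for $t\geqslant 0$, which leads to a converse to the equality statement.

\begin{corollary}[Cases of Equality]\label{cor:equality}
Let $q\geqslant2$. Equality holds in Theorem~\ref{thm:main}(b) if and only if either $x$ is flat, or $K=2$ and $q$ is odd.
\end{corollary}

\subsection{Techniques: Merging Two Coordinates}

One row of $\Phi$ contributes a scaled copy of the Rademacher chaos
\begin{align}\label{eq:chaos}
Q(x)\triangleq\Big(\sum_i x_ir_i\Big)^2-\|x\|^2=\sum_{i\neq j}x_ix_jr_ir_j.
\end{align}
Each of these two expressions yields one lemma. The second has no minus signs, which gives a standard positivity property, also used in~\cite{ST}.

\begin{lemma}[Positivity]\label{lem:positive}
The moment $\mathbf{E}Q(x)^q$ is a symmetric polynomial $R_q(w)$ in the weights, and its coefficients are non-negative.
\end{lemma}

We may thus write, leaving the variable $\lambda$ implicit,
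\begin{align}
M(w)\triangleq\mathbf{E}e^{\lambda Q(x)}=\sum_{q\geqslant0}\frac{\lambda^q}{q!}R_q(w).
\end{align}
The first expression in \eqref{eq:chaos} shows that fixing $r_1r_2$ turns $Q$ into a shifted chaos of the same kind.

\begin{lemma}[Merging Identity]\label{lem:merge}
Let $n\geqslant2$ and $w\in[0,\infty)^n$. Put $s=w_1+w_2$, $t=2\sqrt{w_1w_2}$ and $u=(w_3,\ldots,w_n)$. Then
\begin{align}\label{eq:merge}
M(w)=\frac{e^{\lambda t}M(s+t,0,u)+e^{-\lambda t}M(s-t,0,u)}{2}.
\end{align}
\end{lemma}

The right-hand side is the even part in $t$ of $e^{\lambda t}M(s+t,0,u)$, whose coefficients are non-negative by Lemma~\ref{lem:positive}.

\subsection{Comparison with the Earlier Proof}

Table~\ref{tab:compare} sets our argument beside that of~\cite{ST}. Both use transfers and the positivity of moments of signs. The formula $(x_1r_1+x_2r_2)^2=s+t\,r_1r_2$, for $x_1,x_2\geqslant0$, is not new either. It drives the recurrences of~\cite{ST}, and merging two summands by means of it is a familiar step in work on Khintchine inequalities; see, for example, the proof of~\cite[Lemma~4.1]{Jak}.

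Our addition is to merge inside the \emph{whole centered chaos}, before any power is expanded. The chaos then reproduces itself, and the centering contributes the shift $\pm t$ with the same sign as in the merged weight $s\pm t$. Because these signs match, the positivity of Lemma~\ref{lem:positive} already implies Schur-concavity.

\begin{table}[ht]
\centering
\begin{tabular}{p{0.2\textwidth}@{\quad}p{0.43\textwidth}@{\quad}p{0.27\textwidth}}
\toprule
Step & Proof in~\cite{ST} & This paper\\
\midrule
One transfer & Semi-ring lemma for Schur-concave functions, trinomial expansion, split by parity, two coupled recurrences, induction & Condition on $r_1r_2$ and recognize an even part\\[2pt]
From one row to $m$ rows & Multinomial expansion and the semi-ring lemma & Take the $m$-th power\\[2pt]
Flat inputs & Moments evaluated through binomial sums & $E(x)$ and $E_*$ have the same law\\
\bottomrule
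\end{tabular}
\medskip
\caption{The two proofs of Theorem~\ref{thm:main}. The main saving is in the first row.}
\label{tab:compare}
\end{table}

\section{Conclusions}\label{sec:conclusion}

The sharp moment bounds for Rademacher projections follow from two elementary properties of the chaos \eqref{eq:chaos}: its moments have non-negative coefficients, and it keeps its form when two signs are tied together. The resulting identity proves the theorem of Skorski and Temperoni in full and also identifies all extremal inputs.

\appendix

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Lemma 1}

The power $\big(\sum_{i\neq j}x_ix_jr_ir_j\big)^q$ is a sum of monomials $\prod_i(x_ir_i)^{d_i}$. Such a monomial has mean $\prod_iw_i^{d_i/2}$ if every $d_i$ is even, and mean zero otherwise. Symmetry holds because the signs are exchangeable. \qed

\subsection{Proof of Lemma 2}

Take $x_i=\sqrt{w_i}$ and $x^{\pm}=(x_1\pm x_2,0,x_3,\ldots,x_n)$. The weights of $x^\pm$ are $(s\pm t,0,u)$, so $\|x^\pm\|^2=\|x\|^2\pm t$. On the event $r_1r_2=\pm1$ we have $\sum_ix_ir_i=\sum_ix_i^\pm r_i$, and hence
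\[
Q(x)=Q(x^\pm)\pm t.
\]
The variable $Q(x^\pm)$ depends only on $(r_1,r_3,\ldots,r_n)$, which is independent of the uniform sign $r_1r_2$. Conditioning $\mathbf{E}e^{\lambda Q(x)}$ on $r_1r_2$ therefore gives \eqref{eq:merge}. \qed

\subsection{Proof of Theorem 1}

\emph{Part (a).} The rows of $\Phi$ are independent, so $m\|x\|^2E(x)$ is a sum of $m$ independent copies of $Q(x)$. Thus
\begin{align}\label{eq:rows}
\sum_{q\geqslant0}\frac{(m\lambda)^q}{q!}\,\|x\|^{2q}\,\mathbf{E}E(x)^q=M(w)^m.
\end{align}
By Lemma~\ref{lem:positive}, it follows that $\|x\|^{2q}\,\mathbf{E}E(x)^q$ is a symmetric polynomial $P_q(w)$. It remains to show that a transfer between $w_1$ and $w_2$ cannot decrease $P_q$; for $n=1$ there is nothing to check.

Fix $s$ and $u$ as in Lemma~\ref{lem:merge}, and regard $t$ as a variable. By Lemma~\ref{lem:positive}, the power series $e^{\lambda t}M(s+t,0,u)$ in $\lambda$ and $t$ has non-negative coefficients. So does its even part in $t$, which is $M(w)$ by \eqref{eq:merge}, and so does $M(w)^m$. By \eqref{eq:rows}, $P_q(w)$ is then a polynomial in $t$ with non-negative coefficients that depend on $w$ only through $s$ and $u$. The transfer keeps $s$ and $u$ and increases $t\geqslant0$, so it cannot decrease $P_q$.

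\medskip\noindent
\emph{Part (b).} By scaling, assume $\|x\|=1$. Let $x^*$ be any flat unit vector with $K$ non-zero coordinates, and let $w^*$ be its weights. For $k\leqslant K$, the $k$ largest weights of $x$ sum to at least $k/K$. Hence $w^*\prec w$, and part~(a) gives $\mathbf{E}E(x)^q\leqslant\mathbf{E}E(x^*)^q$. The coordinates of $\sqrt m\,\Phi x^*$ are independent, and each is a sum of $K$ independent signs divided by $\sqrt K$, which has the law of $(2B_k-K)/\sqrt K=Z_k$. So $E(x^*)$ has the law of $E_*$. This proves both the bound and the equality for flat inputs. \qed

\subsection{Proof of Corollary 1}

Flat inputs give equality by Theorem~\ref{thm:main}. If $K=2$, then $E(x)$ and $E_*$ are distributed as multiples of a sum of $m$ independent signs, so their odd moments vanish.

In the remaining cases $x$ is not flat, and we may reorder its coordinates so that $w_1>w_2>0$. Put $U=w_3+\cdots+w_n$. Either $q$ is even, or $q\geqslant3$ is odd and $U>0$. Since $R_0=1$ and $R_2(w)=4\sum_{i<j}w_iw_j$, the series $M(s+t,0,u)$ dominates $1+2U\lambda^2t$ coefficient by coefficient in $\lambda$ and $t$. By \eqref{eq:merge}, $M(w)$ dominates
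\[
\cosh(\lambda t)+2U\lambda^2t\sinh(\lambda t)
\]
in the same sense. So does $M(w)^m$, because $M(w)$ has constant term $1$ and non-negative coefficients. Hence $P_q(w)$ has a positive coefficient at $t^q$ when $q$ is even, and at $t^{q-1}$ when $q$ is odd. It is therefore strictly increasing in $t$.

Replacing $w_1$ and $w_2$ by their average now strictly increases the $q$-th moment and keeps $K$. The new input still satisfies the bound of Theorem~\ref{thm:main}(b), so that bound is strict for $x$. \qed

\end{document}
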